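# Belief Roadmaps Without Independence: Planning Under Arbitrarily Correlated Misdetections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the goal-state covariance of a Kalman filter whose measurements are missed with known probabilities but with arbitrary, unknown dependence across sensors and time. The model is linear in $d$ dimensions. We assume that its process noise, transported to the goal, keeps a fixed shape of rank $r$ up to a factor $\kappa$. This covers a planar vehicle with well-conditioned odometry noise in a bounded workspace, with or without static landmarks.

For this class the critical misdetection probability is exactly $1/\beta$, where $\beta=(d-r+1)2^r-1$. Below it, under every dependence, the covariance is within a constant factor of its misdetection-free value with probability bounded away from zero. At it, the covariance can be arbitrarily worse with probability one. We deduce that the worst expected uncertainty is within a factor $\kappa\,2^{O(r)}\mathrm{poly}(d)$ of an average of ordinary Riccati recursions, regardless of the horizon and of the number and accuracy of the sensors. For time-invariant plants with positive definite process noise, such a constant exists if and only if all unit-circle eigenvalues are semisimple. Finally, for fixed $d$ and $\kappa$ and polynomially bounded covariances and inverses, we give a constant-factor roadmap planner. It runs in quasi-polynomial time, and in polynomial time when the nonzero misdetection probabilities are bounded below.

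## I. Introduction

A vehicle navigating without GPS corrects its odometry by observing beacons and landmarks, and some of these observations never arrive. Glare can blind a camera for a whole corridor, and one obstacle can hide several beacons at once. A survey or a simulation may tell the planner how likely each measurement is to be missed. It rarely tells which measurements will be missed together.

Bopardikar, Englot and Speranzon [1] brought misdetection maps into roadmap planning, under the assumption that misdetections are independent. This paper removes that assumption, for dynamics whose drift has a fixed shape up to a bounded factor (Assumption II.3). There are two contributions. First, we determine how much an arbitrary dependence can hurt. The factor by which it can inflate the probability of a poor estimate is found exactly. The worst expected uncertainty is found up to a factor that depends on neither the path length nor the sensors. Second, we use these bounds to plan a path whose true worst-case cost is within a constant of the optimum.

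The belief roadmap of Prentice and Roy [2] propagates filter covariances over a sampled graph. Its robust version [1], [3] propagates a scalar upper bound on the expected largest eigenvalue. The bound of [1] has no matching lower bound, and it gives no credit to a step whose sensors observe only part of the state. More recent planners handle correlated landmark disappearance with a known prior [4], or estimator bias under random corrections [5]. Deterministic upper and lower surrogates for the mean covariance under random arrivals appear in [6].

In estimation theory, Sinopoli et al. [7] found a critical arrival probability for mean stability under independent losses. Later work treats Markov losses [8], eigenvalue cycles [9] and more general random measurement equations [10]. These results concern a specified loss process. Deletion of a limited number of sensors by an adversary is studied in [11], [12].

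Our question belongs to optimization with given marginals. For a supermodular cost, the worst joint law is the *common-cause* law, in which one uniform random variable drives all failures [13], [14]. Kalman filtering errors are not supermodular in general [15], and we show that the common-cause law can underestimate the worst case by a factor exponential in $r$. Under our drift assumption, however, the factor does not grow with the number or the accuracy of the measurements. I know of no earlier bound with this property.

The closest mathematical precedent is the finiteness principle for Lipschitz selections of Fefferman and Shvartsman [16]. It says that a family of compact convex subsets of $\mathbb R^d$, indexed by a metric space, has a Lipschitz selection if every subfamily of at most $2^d$ sets has a 1-Lipschitz one. Doubling with each dimension and gluing along a Whitney partition are ideas from that theory. We give a direct matrix construction, which provides explicit constants, the exact value of $\beta$, and polynomial dependence on the number of static coordinates. The planner prunes nearly equal covariances, an idea used in [17], [18].

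Section II sets up the model, and Section III states the bounds and their limits. Section IV gives the planner, Section V gives examples, and Section VI lists open questions. All proofs are in the Appendix.

## II. Problem Formulation

Along a nominal path, the deviation $x_t\in\mathbb R^d$ of the state obeys
$$x_t=F_tx_{t-1}+w_t,\qquad t=1,\dots,T. \tag{1}$$
There are finitely many measurements
$$y_j=H_jx_{t_j}+v_j,\qquad t_j\in\{1,\dots,T\}, \tag{2}$$
where each index $j$ stands for one sensor at one time. The vectors $x_0,w_t,v_j$ are independent centered Gaussians with covariances $P_0\succ0$, $Q_t\succeq0$ and $R_j\succ0$. At every step, $F_t$ is invertible or $Q_t\succ0$. A prime denotes transposition, $\bar\lambda$ the largest eigenvalue, and $\|\cdot\|$ the spectral norm.

If the set $S$ of measurements is received, the filter covariance satisfies
$$P_t^{-1}=(F_tP_{t-1}F_t'+Q_t)^{-1}+\sum_{j\in S:\,t_j=t}H_j'R_j^{-1}H_j. \tag{3}$$
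Let $P(S)$ be its value at time $T$. We write $P_T=P(\mathbf S)$ for the random received set $\mathbf S$.

**Assumption II.1 (Misdetection map).** Numbers $q_j\in[0,1]$ are given. A law of $\mathbf S$ is *admissible* if $\Pr[j\notin\mathbf S]\le q_j$ for every $j$. Nothing else is known about it.

**Assumption II.2 (Nominal linearization).** As in [1], the matrices and the $q_j$ are determined by the nominal path, and uncertainty is measured through (3).

**Assumption II.3 (Drift shape).** Each $F_t$ is invertible. With $\Phi_t=F_T\cdots F_{t+1}$ and $\Phi_T=I$, there are a matrix $Q_*\succeq0$ of rank $r$, scalars $\rho_t\ge0$ and $\kappa\ge1$ such that
$$\rho_tQ_*\preceq\Phi_tQ_t\Phi_t'\preceq\kappa\rho_tQ_*\qquad\text{for all }t.$$

No observability condition is imposed, and the sensors may have any rank and accuracy.

A *metric* is a nonnegative function $\mathcal M$ of the covariance that is monotone in the order $\preceq$ and satisfies $\mathcal M(cP)=c\mathcal M(P)$ for $c>0$. Examples are $\bar\lambda$, used in [1], and the trace, used in [2]. The worst-case cost of a path is
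$$J^{\rm wc}=\max_{\text{admissible laws}}\mathbb E[\mathcal M(P_T)].$$

**Problem II.1.** For a given path, find computable upper and lower bounds on $J^{\rm wc}$ whose ratio depends on neither the horizon nor the sensors.

**Problem II.2.** Find a start-to-goal path in a roadmap whose cost $J^{\rm wc}$ is within a constant factor of the smallest possible.

**Remark II.1.** Consider a unicycle or Dubins vehicle whose state is its position and heading. Let $p_t$ be its nominal position and $\mathsf J$ the quarter turn. The Jacobians telescope:
$$F_t=\begin{pmatrix}I&\mathsf J(p_t-p_{t-1})\\0&1\end{pmatrix},\qquad \Phi_t=\begin{pmatrix}I&\mathsf J(p_T-p_t)\\0&1\end{pmatrix}.$$
In a workspace of diameter $D$, both $\Phi_t$ and its inverse have norm at most $1+D$. If every $Q_t$ has condition number at most $\kappa_0$, then Assumption II.3 holds with $Q_*=I$ and $\kappa=\kappa_0(1+D)^4$, however long the path is. Appending static landmarks to the state increases $d$ and leaves $r$ and $\kappa$ unchanged.

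## III. Analytical Bounds on Performance

For $\alpha\in[0,1]$, define
$$P^{[\alpha]}=P(\{j:q_j\le\alpha\}).$$
This is the output of one ordinary Riccati recursion, which trusts the measurements with $q_j\le\alpha$ and ignores the others. It is nonincreasing in $\alpha$. Set
$$\beta=(d-r+1)2^r-1,\qquad C=225\,(d+1)^3\,81^r.$$

### A. Bound on the tail

A union bound shows that $P_T\preceq P^{[\alpha]}$ except with probability $\alpha$ times the number of trusted measurements. This says nothing on a long path. Our main result replaces that number by $\beta$.

**Theorem III.1 (Arbitrary dependence).** Under Assumptions II.1–II.3, the following hold for every admissible law and every $\alpha\in[0,1]$.

(i) If $\delta>\beta\alpha$, then
$$\Pr\left[P_T\not\preceq\frac{\kappa C}{1-\beta\alpha/\delta}\,P^{[\alpha]}\right]\le\delta.$$

(ii) If $Q_*=I$ and $\delta>2^{d-1}\alpha$, then
$$\Pr\left[\bar\lambda(P_T)>\frac{\kappa C}{1-2^{d-1}\alpha/\delta}\,\bar\lambda(P^{[\alpha]})\right]\le\delta.$$

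The proof is in Appendices A–C. A pattern of misdetections leaves a large covariance exactly when it hides a plausible drift trajectory that ends far from the origin. Different patterns hide different trajectories. We show that, if each trusted measurement is missed in only a small fraction of the bad patterns, these trajectories can be merged into one that is hidden from all trusted measurements at once.

### B. Bound on the expected uncertainty

Let $U$ be uniform on $[0,1]$, and let measurement $j$ be missed exactly when $U<q_j$. This common-cause law is admissible, and its cost is
$$J^{\rm cc}=\int_0^1\mathcal M(P^{[\alpha]})\,d\alpha. \tag{4}$$
The integrand is a step function. If the $q_j$ take $k$ distinct values, then $J^{\rm cc}$ is computed exactly by at most $k+1$ Riccati recursions, in any dimension.

**Corollary III.1 (Two-sided bound).** Under Assumptions II.1–II.3, for every metric,
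$$J^{\rm cc}\le J^{\rm wc}\le C_*J^{\rm cc},\qquad C_*=4\beta\kappa C\le900\,\kappa\,(d+1)^4\,162^r.$$

The proof is in Appendix D.

### C. Limits of the bounds

The constant $C$ has not been optimized. The multipliers of $\alpha$ in Theorem III.1, however, are exact.

**Theorem III.2 (Sharpness).** Let $d\ge1$, $0\le r\le d$ and $L\ge1$. There are systems with $F_t=I$ and $\kappa=1$, and admissible laws, with each of the following properties.

(i) For a given $0<\alpha\le1/\beta$, we have $\Pr[P_T\not\preceq LP^{[\alpha]}]=\beta\alpha$, and every $q_j$ equals $\alpha$.

(ii) For $Q_*=I$ and a given $0<\alpha\le2^{1-d}$, we have $\Pr[\bar\lambda(P_T)>L\bar\lambda(P^{[\alpha]})]=2^{d-1}\alpha$.

(iii) For $r\ge1$ and $\mathcal M=\bar\lambda$, we have $J^{\rm wc}/J^{\rm cc}\ge2^{r-1}-1/L$.

The proof is in Appendix E. The two theorems identify a critical probability. Suppose that all $q_j\le q<1/\beta$, and take $\alpha=q$ and $\delta=(1+\beta q)/2$. Under every admissible law, with probability at least $(1-\beta q)/2$, the covariance is at most $2\kappa C/(1-\beta q)$ times the covariance without misdetections. At $q=1/\beta$, no uniform factor holds with any positive probability.

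Some restriction on the dynamics is necessary. For time-invariant plants we can say exactly which one.

**Theorem III.3 (Time-invariant plants).** Fix a real square matrix $F$, and fix $Q\succ0$ and $P_0\succ0$. Let $F_t=F$, $Q_t=Q$ and $\mathcal M=\bar\lambda$, and do not impose Assumption II.3. The ratio $J^{\rm wc}/J^{\rm cc}$ is bounded over all horizons, measurements and misdetection probabilities if and only if every eigenvalue of $F$ of modulus one is semisimple. In that case one constant works for all metrics.

The proof is in Appendix F. Thus stable and unstable modes are both allowed, while a double integrator is not.

## IV. Application to Path Planning

A roadmap is a directed graph in which each edge carries a sequence of steps (1), measurements (2) and probabilities $q_j$. A *path* is a walk from the start node with at most $N$ edges. Edges may be repeated, and each traversal brings new measurements.

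We assume that every path to the goal satisfies Assumptions II.1–II.3 with the same $r$ and $\kappa$. We also assume that a number $K\ge2$ is known such that
$$K^{-1}I\preceq P(S)\preceq KI \tag{5}$$
for every path and every $S$. For the vehicle of Remark II.1 with fixed edge data, $K$ can be taken linear in $N$.

Let $q_{\min}$ be the smallest nonzero $q_j$, or $1$ if there is none. Let $\ell$ be the least integer with $2^{-\ell}<\max(q_{\min},K^{-2})$. The *label* of a path is the tuple of its matrices $P^{[\alpha]}$ for $\alpha\in\{2^{-1},\dots,2^{-\ell},0\}$. Its *score* is
$$\hat J=\sum_{i=1}^{\ell}2^{-i}\mathcal M(P^{[2^{-i}]})+2^{-\ell}\mathcal M(P^{[0]}).$$
Two labels lie in the same *cell* if they agree after every entry is rounded down to a multiple of $1/(2dKN)$.

**Algorithm 1.**

1. Store the empty path at the start node, with every matrix of its label equal to $P_0$.
2. For $k=1,\dots,N$, extend each stored path of length $k-1$ by each outgoing edge, and update its label by (3). For each end node and each cell, store one of the resulting paths.
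3. Return a stored path of least score among those ending at the goal.

**Theorem IV.1 (Planning guarantee).** Suppose that the assumptions of this section hold and that some path reaches the goal.

(i) Algorithm 1 returns a path whose cost $J^{\rm wc}$ is at most $6C_*$ times the minimum. It makes $(dKN)^{O(d^2\ell)}$ label updates per roadmap edge.

(ii) Let $0<\delta<1$ and $\alpha=\delta/(2\beta)$. Suppose that some path to the goal satisfies $\Pr[\mathcal M(P_T)>v]\le\alpha$ under every admissible law. Run Algorithm 1 with the single label $P^{[\alpha]}$ and the score $\mathcal M(P^{[\alpha]})$. It makes $(dKN)^{O(d^2)}$ updates per edge. Its output satisfies $\Pr[\mathcal M(P_T)>4\kappa Cv]\le\delta$ under every admissible law.

The proof is in Appendix G. For fixed $d$, the count in (i) is polynomial in $K$ and $N$ when $q_{\min}$ is bounded below. It is always quasi-polynomial, since $\ell=O(\log K)$. The count in (ii) is polynomial for every misdetection map. In both parts the comparison is with the best worst-case path, and no claim is made about the best path for one particular law.

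## V. Analytical Examples

The first example shows that assuming independence can lead to an arbitrarily poor route. Take a scalar state with no drift and prior variance $\Lambda\ge1$. Route 1 offers $n$ unit-variance measurements, each missed with probability $1/2$. Route 2 offers one unit-variance measurement that is never missed, so its cost lies in $[1/2,1)$.

Under independence, route 1 costs at most $2^{-n}\Lambda+4/(n+1)$. For large $n$, even an exact planner for the independent model therefore chooses it. If one obstacle hides all $n$ beacons half of the time, route 1 costs at least $\Lambda/2$. Formula (4) includes this term.

The table lists the critical probability $1/\beta$ for several classes of models. It refers to the whole covariance and to arbitrary linear sensors.

| State | $d$ | $r$ | $1/\beta$ |
|---|---|---|---|
| Static parameter | $d$ | $0$ | $1/d$ |
| Planar position | $2$ | $2$ | $1/3$ |
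| Three drifting coordinates | $3$ | $3$ | $1/7$ |
| The same, with $n$ static planar landmarks | $3+2n$ | $3$ | $1/(16n+7)$ |

## VI. Conclusion and Future Directions

When the drift has a fixed shape up to a bounded factor, the misdetection map determines the worst expected goal uncertainty, up to a constant, through ordinary Riccati recursions. Dependence can inflate the probability of a poor estimate by the factor $\beta$ and no more. These facts give a planner with a guarantee on the true worst-case cost.

Three questions remain open. The constant $C$ is too large to serve as a numerical safety margin, and its best value is unknown. It is also unknown whether Theorem IV.1(i) can be made polynomial for all maps. Finally, plants with a nontrivial Jordan block on the unit circle need a different benchmark, which must account for short bursts of misdetections.

## Appendix

### A. Energy form and normalization

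A *trajectory* is a sequence $x=(x_0,\dots,x_T)$ with $w_t:=x_t-F_tx_{t-1}\in\operatorname{range}Q_t$. Its *energy* is
$$\mathcal E_S(x)=|P_0^{-1/2}x_0|^2+\sum_tw_t'Q_t^\dagger w_t+\sum_{j\in S}|R_j^{-1/2}H_jx_{t_j}|^2.$$
Given zero readings, the posterior density on trajectories is proportional to $\exp(-\mathcal E_S/2)$. Marginalizing a Gaussian minimizes its quadratic form, so
$$z'P(S)^{-1}z=\min\{\mathcal E_S(x):x_T=z\}. \tag{6}$$

Under Assumption II.3, replace $x_t$ by $\Phi_tx_t$. This makes $F_t=I$ and leaves $x_T$ unchanged. Next replace the noise covariances by $\rho_tQ_*$. By (6), the new covariances $P^\circ(S)$ satisfy $P^\circ(S)\preceq P(S)\preceq\kappa P^\circ(S)$. Finally, a fixed change of coordinates preserves the order $\preceq$.

It therefore suffices to prove Theorem III.1 when
$$F_t=I,\qquad Q_t=\rho_t\operatorname{diag}(I_r,0),\qquad\kappa=1. \tag{7}$$
Part (ii) needs no final change of coordinates. Under (7), the last $d-r$ coordinates of a trajectory are constant. Step $t$ contributes $|x_t-x_{t-1}|^2/\rho_t$ to the energy, and a step with $\rho_t=0$ allows no motion.

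### B. A merging lemma

Let $\pi$ be a probability on a finite set $\Omega$, and let $u\ge0$. Put
$$\mathcal A_k=\{A\subseteq\Omega:\pi(\Omega\setminus A)\le2^{k-1}u\}.$$
If $A,B\in\mathcal A_k$, then $A\cap B\in\mathcal A_{k+1}$.

For $\tau\ge0$, let $X(\tau)$ be a matrix with $d$ rows. It has one column for each element of $\Omega$, and $d$ further columns that form a constant invertible matrix. Let $X_A$ be obtained by setting the columns in $\Omega\setminus A$ to zero. Then $|X_A'h|\le|X_B'h|$ whenever $A\subseteq B$. Order singular values as $\sigma_1\le\dots\le\sigma_d$, and define
$$\mu_k(\tau)=\min_{A\in\mathcal A_k}\sigma_k(X_A(\tau)).$$

**Lemma B.1.** Suppose that $X$ is 1-Lipschitz in the spectral norm. Let $1\le n\le d$ and $b=15\cdot9^{n-1}$. There are invertible $d\times d$ matrices $G(\tau)$, and a set $A^\circ$ with $\pi(\Omega\setminus A^\circ)\le(2^{n-1}-1)u$, such that:

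(a) $G$ is $b$-Lipschitz;

(b) $|G(\tau)'h|\le b\,|X_A(\tau)'h|$ for all $\tau$, all $h\in\mathbb R^d$ and all $A\in\mathcal A_1$;

(c) $\|G(0)^{-1}X_A(0)\|\le n-1+\|X_A(0)\|/\mu_n(0)$ for all $A\subseteq A^\circ$.

*Proof.* Let $s_k=\max(\mu_1,\dots,\mu_k)$. These functions are 1-Lipschitz. They are bounded away from zero because of the $d$ further columns.

For $k=n,\dots,1$, put $a_k=9^{n-k}$. We construct a $15a_k$-Lipschitz function $G_k$ with
$$|G_k'h|\le a_k\big(|X_A'h|+s_k|h|\big)\quad(A\in\mathcal A_k),\qquad\|G_k^{-1}\|\le1/s_k. \tag{8}$$
Start with $G_n=s_nI$. For the step from $k+1$ to $k$, write $\Gamma=G_{k+1}$, $a=a_{k+1}$, $s=s_k$ and $\bar s=s_{k+1}\ge s$.

*Step 1: estimates at a fixed $\tau$.* Call an orthogonal projector $\Pi$ of rank $k$ *flat* if $\|\Pi X_B\|\le2s$ for some $B\in\mathcal A_k$. Fix such a pair $\Pi,B$. For $A\in\mathcal A_k$ and $h\in\mathbb R^d$, let $g=(I-\Pi)h$. Then
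$$|X_{A\cap B}'g|\le|X_A'h|+2s|h|.$$
If $g\ne0$, the range of $\Pi$ and $g$ span a space of dimension $k+1$. On it, $X_{A\cap B}'$ has norm at most $2s+|X_{A\cap B}'g|/|g|$. By the Courant–Fischer theorem this number bounds $\mu_{k+1}$, and hence it bounds $\bar s$. Therefore
$$\bar s\,|(I-\Pi)h|\le|X_A'h|+4s|h|, \tag{9}$$
which also holds if $g=0$. Apply (8) at level $k+1$, first to $g$ with the set $A\cap B$, and then to the range of $\Pi$ with the set $B$. This gives
$$|\Gamma'(I-\Pi)h|\le a\big(2|X_A'h|+6s|h|\big),\qquad\|\Pi\Gamma\|\le3a\bar s. \tag{10}$$

Let $\hat\Pi$ be another flat projector, with set $\hat B$. Use (9) and (10) with $A=\hat B$ and $h$ in the range of $\hat\Pi$. We obtain
$$\|(I-\Pi)\hat\Pi\|\le6s/\bar s,\qquad\|\hat\Pi(I-\Pi)\Gamma\|\le10as.$$
The same bounds hold with the projectors exchanged. Since $\hat\Pi-\Pi=\hat\Pi(I-\Pi)-(I-\hat\Pi)\Pi$,
$$\|(\hat\Pi-\Pi)\Gamma\|\le10as+(6s/\bar s)(3a\bar s)=28as. \tag{11}$$

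*Step 2: gluing.* Put $\vartheta_0=0$ and $\vartheta_{i+1}=\vartheta_i+s(\vartheta_i)/3$. These points tend to infinity. For $\tau\in[\vartheta_i,\vartheta_{i+1}]$, the length $\Delta_i$ of this interval lies between $s(\tau)/4$ and $s(\tau)/2$.

At each $\vartheta_i$, the definition of $\mu_k$ provides $B_i\in\mathcal A_k$ and a rank-$k$ orthogonal projector $\Pi_i$ with $\|\Pi_iX_{B_i}(\vartheta_i)\|\le s(\vartheta_i)$. For $l\in\{i,i+1\}$ and $\tau$ in the interval,
$$\|\Pi_lX_{B_l}(\tau)\|\le s(\tau)+2\Delta_i\le2s(\tau).$$
So both projectors are flat throughout the interval. Let $\tilde\Pi(\tau)$ interpolate them linearly, and define
$$G_k=\big(I-(1-s/\bar s)\tilde\Pi\big)\Gamma.$$

The first factor is symmetric with spectrum in $[s/\bar s,1]$, so $\|G_k^{-1}\|\le1/s$. The vector $G_k'h$ is a convex combination of two vectors of the form $\Gamma'(I-\Pi)h+(s/\bar s)\Gamma'\Pi h$ with $\Pi$ flat. By (10), its norm is at most $a(2|X_A'h|+9s|h|)$. This proves (8).

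The function $G_k$ is locally Lipschitz, and the derivative of $s/\bar s$ is at most $2/\bar s$ in absolute value. By the product rule, (10) and (11), the derivative of $G_k$ has norm at most
$$15a+\frac2{\bar s}\cdot3a\bar s+\frac{28as}{\Delta_i}\le133a\le15a_k$$
almost everywhere. This completes the induction.

*Step 3: conclusion.* Take $G=G_1$. Part (a) holds, and (b) follows from (8) because $s_1|h|\le|X_A'h|$ for $A\in\mathcal A_1$.

At $\tau=0$, level $k$ uses a single projector $\Pi^{(k)}$, with $\|\Pi^{(k)}X_{B^{(k)}}\|\le s_k$ for some $B^{(k)}\in\mathcal A_k$. Let $A^\circ=\bigcap_{k<n}B^{(k)}$, whose complement has probability at most $(2^{n-1}-1)u$. At $\tau=0$ we have
$$G_k^{-1}=G_{k+1}^{-1}\big(I+(s_{k+1}/s_k-1)\Pi^{(k)}\big).$$
For $A\subseteq A^\circ$, this identity and (8) give $\|G_k^{-1}X_A\|\le\|G_{k+1}^{-1}X_A\|+1$. Since $G_n=s_nI$ and $s_n\ge\mu_n$, part (c) follows. ∎

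### C. Proof of Theorem III.1

Assume (7), and write $\bar P=P^{[\alpha]}$ and $u=\alpha/\delta$.

**Part (i).** Let $L=C/(1-\beta u)$, and suppose that $\Pr[P_T\not\preceq L\bar P]>\delta$. Let $\Omega$ consist of the received sets $\omega$ with $P(\omega)\not\preceq L\bar P$, and let $\pi$ be the conditional law on $\Omega$. If $q_j\le\alpha$, then
$$A_j:=\{\omega:j\in\omega\}\in\mathcal A_1.$$
By (6), each $\omega\in\Omega$ has a trajectory $\xi^\omega$ with $|\bar P^{-1/2}\xi_T^\omega|=1$ and $\mathcal E_\omega(\xi^\omega)<1/L$. Hence
$$\bar{\mathcal E}:=\sum_\omega\pi_\omega\mathcal E_\omega(\xi^\omega)<1/L.$$

Fix $\varepsilon>0$. Let $X_t$ have the columns $\sqrt{\pi_\omega}\,\xi_t^\omega$, followed by $\varepsilon I$. Put $\tau_t=\sum_{i>t}\|X_i-X_{i-1}\|$, so that $\tau_T=0$. Set $X(\tau_t)=X_t$, interpolate linearly, and keep $X$ constant beyond $\tau_0$. This curve is 1-Lipschitz.

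Let $n=\min(r+1,d)$ and $b=15\cdot9^{n-1}$. We will find an invertible matrix $G(0)$ and a set $A$ such that
$$\pi(A)\ge1-\beta u,\qquad\|G(0)^{-1}X_A(0)\|\le d+1, \tag{12}$$
$$\|\bar P^{-1/2}G(0)\|^2\le b^2\bar{\mathcal E}+o(1), \tag{13}$$
where the error $o(1)$ can be made arbitrarily small. These imply
$$1-\beta u\le\pi(A)\le\|\bar P^{-1/2}X_A(0)\|_F^2\le d(d+1)^2\big(b^2\bar{\mathcal E}+o(1)\big).$$
Since $d(d+1)^2b^2\le C$, we get $1-\beta u\le C\bar{\mathcal E}<1-\beta u$, a contradiction.

*The case $r=d$.* Apply Lemma B.1 to $X$. Let $A^*\in\mathcal A_d$ attain $\mu_d(0)$, and put $A=A^\circ\cap A^*$. The complement of $A$ has probability at most $(2^d-1)u=\beta u$. Also $\|X_A(0)\|\le\mu_d(0)$, so (c) gives (12).

For a unit vector $v$, let $x_t=G(\tau_t)v$. By (a),
$$|x_t-x_{t-1}|^2\le b^2\|X_t-X_{t-1}\|^2\le b^2\sum_\omega\pi_\omega|\xi_t^\omega-\xi_{t-1}^\omega|^2. \tag{14}$$
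In particular, $x$ does not move when $\rho_t=0$, so it is a trajectory. If $q_j\le\alpha$ and $h'$ is a row of $R_j^{-1/2}H_j$, then (b) with the set $A_j$ gives
$$(h'x_{t_j})^2\le b^2\Big(\sum_{\omega\ni j}\pi_\omega(h'\xi_{t_j}^\omega)^2+\varepsilon^2|h|^2\Big). \tag{15}$$
The rows of $P_0^{-1/2}$ are handled in the same way, with the set $\Omega$. Summing, the energy of $x$ with all trusted measurements is at most $b^2\bar{\mathcal E}+O(\varepsilon^2)$, uniformly in $v$. Now (6) gives (13) as $\varepsilon\to0$.

*The case $r<d$.* Let $m=d-r$, and let $Z$ consist of the last $m$ rows of $X$. It does not depend on $\tau$. For $h\in\mathbb R^m$, put
$$\nu(h)=\min_{B\in\mathcal A_n}|Z_B'h|\ge\varepsilon|h|.$$
As in Auerbach's lemma, choose an $m\times m$ matrix $Y$ of largest absolute determinant whose rows lie in the compact set $\{\nu\le1\}$. By Cramer's rule, every vector of that set has coefficients of size at most one in the basis of rows. By homogeneity, $\nu(Y'c)\ge|c|/\sqrt m$ for all $c$. Thus every singular value of $YZ_B$ is at least $1/\sqrt m$, for every $B\in\mathcal A_n$.

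For each row of $Y$, take a set attaining $\nu$, and let $A^*$ be the intersection of these $m$ sets. Then $\pi(\Omega\setminus A^*)\le m2^ru$ and $\|YZ_{A^*}\|\le\sqrt m$.

For large $M$, let $D_M=\operatorname{diag}(I_r,MY)$. The curve $D_MX$ is 1-Lipschitz, because only its first $r$ rows vary. By interlacing, its function $\mu_n=\mu_{r+1}$ is at least $M/\sqrt m$. Moreover,
$$\|D_MX_{A^*}(0)\|\le\|X(0)\|+M\sqrt m.$$
Apply Lemma B.1 to $D_MX$, obtaining $\tilde G$ and $A^\circ$. Set $G=D_M^{-1}\tilde G$ and $A=A^\circ\cap A^*$. The complement of $A$ has probability at most $(2^r-1+m2^r)u=\beta u$. For large $M$, part (c) gives $\|G(0)^{-1}X_A(0)\|\le r+m+1$. This proves (12).

Property (b) is invariant under a change of coordinates, so it holds for $G$ and $X$. Hence $x_t=G(\tau_t)v$ satisfies (15), and its first $r$ coordinates satisfy (14). Its last $m$ coordinates vary by only $O(1/M)$, uniformly in $v$. Freeze them at their values at time $T$. The result is a trajectory with the same endpoint and with energy at most $b^2\bar{\mathcal E}+O(\varepsilon^2)+O(1/M)$. Choosing $\varepsilon$ small and then $M$ large proves (13).

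**Part (ii).** Let $L=C/(1-2^{d-1}u)$, and suppose that the event $\bar\lambda(P_T)>L\bar\lambda(\bar P)$ has probability greater than $\delta$. Repeat the construction for $r=d$ on this event, now with $|\xi_T^\omega|=1$ and $\bar{\mathcal E}<1/(L\bar\lambda(\bar P))$. Inequality (13) holds as before.

Since $A^\circ\in\mathcal A_d$, we have $\|X_{A^\circ}(0)\|\ge\mu_d(0)$. Part (c) then gives
$$\|X_{A^\circ}(0)\|\le\|G(0)\|\cdot d\,\|X_{A^\circ}(0)\|/\mu_d(0),$$
so $\|G(0)\|\ge\mu_d(0)/d$. Comparison with the Frobenius norm shows that $\mu_d(0)^2\ge(1-2^{d-1}u)/d$. Using (13) and letting $\varepsilon\to0$,
$$1-2^{d-1}u\le d^3b^2\bar\lambda(\bar P)\bar{\mathcal E}<C/L,$$
a contradiction. ∎

### D. Proof of Corollary III.1

The lower bound holds because the common-cause law is admissible. For the upper bound, use Theorem III.1(i) with $\alpha=\delta/(2\beta)$. The $(1-\delta)$-quantile of $\mathcal M(P_T)$ is then at most $2\kappa C\,\mathcal M(P^{[\delta/(2\beta)]})$. Integrating over $\delta\in(0,1)$ gives
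$$\mathbb E[\mathcal M(P_T)]\le4\beta\kappa C\int_0^{1/(2\beta)}\mathcal M(P^{[\alpha]})\,d\alpha\le C_*J^{\rm cc}.\qquad∎$$

### E. Proof of Theorem III.2

A *block* in $\mathbb R^k$ is a finite sequence of steps with $F_t=I$ and $Q_t=\rho_tI$, together with scalar measurements. Its *drift* is $\sum\rho_t$, and its energy has no prior term. *Scaling* a block by $\lambda$ divides all its process and measurement variances by $\lambda$, and so multiplies its energy by $\lambda$. Superscripts denote coordinates, and $e_k$ is the $k$-th basis vector.

**Lemma E.1.** For each $k\ge1$ there is a constant $c_k$ with the following property. For every $0<\eta\le1/2$, some block in $\mathbb R^k$ with drift at most $3$ and $2^{k-1}$ measurements satisfies:

(a) every trajectory has $(x^{(k)}_{\rm end})^2\le c_k\mathcal E(x)$ when all measurements are received;

(b) if any one measurement is missed, some trajectory from $e_k$ to $e_k$ with $x^{(k)}\equiv1$ has energy at most $\eta$.

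*Proof.* For $k=1$, take one unit-variance measurement and no drift.

For the step to $k+1$, put $\theta=\sqrt\eta/2$. Take the block in $\mathbb R^k$ for $\eta/2$, and scale it by $\theta^{-2}$. The new block has four parts:

1. a step of drift $1$;
2. a copy of the scaled block whose measurements act on $(x^{(1)},\dots,x^{(k)})$;
3. a copy whose measurements act on $(x^{(1)},\dots,x^{(k-1)},x^{(k)}-\theta x^{(k+1)})$;
4. a step of drift $1$.

Its drift is at most $2+6\theta^2\le3$.

For (a), let $\mathcal E(x)\le1$. The $k$-dimensional trajectory seen by either copy has energy at most $2$ in that copy. Hence $|x^{(k)}|\le\theta\sqrt{2c_k}$ after the first copy, and $|x^{(k)}-\theta x^{(k+1)}|\le\theta\sqrt{2c_k}$ after the second. By the Cauchy–Schwarz inequality, $x^{(k)}$ changes by at most $\sqrt3\,\theta$ in between, and the last step has length at most $1$. Thus $|x^{(k+1)}_{\rm end}|\le2\sqrt{2c_k}+\sqrt3+1$.

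For (b), let $\zeta$ be the trajectory in $\mathbb R^k$ given by induction for the missed measurement. If that measurement is in the first copy, move to $e_{k+1}+\theta e_k$ and follow $e_{k+1}+\theta\zeta_t$ through the first copy. Rest during the second copy, which sees zero, and then return to $e_{k+1}$. The energy is at most $2\theta^2+\eta/2=\eta$.

If it is in the second copy, follow $e_{k+1}+\theta e_k-\theta\zeta_t$ there and rest at $e_{k+1}$ elsewhere. The energy is at most $\eta/2$. ∎

**Part (i).** Use the dynamics (7) with $P_0=\eta^{-d-1}I$. For $i=d,d-1,\dots,1$, in that order, insert a step of drift $\eta^{-i-1}$ and then a block from Lemma E.1 scaled by $\eta^i$. The measurements of block $i$ act on the coordinates $1,\dots,\min(i-1,r)$ and $i$. The total number of measurements is
$$\sum_{i=1}^d2^{\min(i-1,r)}=\beta.$$

The drift after block $i$ is at most $4d\eta^{-i}$. By (a) and (6), if all measurements are received, then $P_{ii}\le c\,\eta^{-i}$, where $c$ depends only on $d$.

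Now suppose that one measurement of block $i$ is missed. If $i\le r$, stay at zero and move to $e_i$ in the step preceding that block. If $i>r$, stay at $e_i$ from the start. In both cases, follow (b) through block $i$ and rest at $e_i$ afterwards. All other blocks see zero, so the energy is at most $2\eta^{i+1}$. Hence $P_{ii}\ge\eta^{-i-1}/2$.

For small $\eta$, missing any single measurement therefore violates $P_T\preceq LP^{[\alpha]}$. Let the $\beta$ measurements be missed on disjoint events, each of probability $\alpha$.

**Parts (ii) and (iii).** Use one block on the first $r$ coordinates, with $P_0=\Lambda I$ and $\eta=\Lambda^{-2}$. At the final time, add a unit-variance measurement of all coordinates except the $r$-th, which is never missed. Let the $2^{r-1}$ measurements of the block be missed on disjoint events of probability $\alpha$.

If none is missed, then $\bar\lambda(P_T)\le c_r+1$. If one is missed, then $\bar\lambda(P_T)\ge(\Lambda^{-1}+\Lambda^{-2})^{-1}\ge\Lambda-1$. Taking $r=d$ and $\Lambda$ large proves (ii).

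Every pattern has $\bar\lambda(P_T)\le\Lambda+3$. With $\alpha=2^{1-r}$, we therefore have $J^{\rm wc}\ge\Lambda-1$ and $J^{\rm cc}\le c_r+1+2^{1-r}(\Lambda+3)$. Letting $\Lambda\to\infty$ proves (iii). ∎

### F. Proof of Theorem III.3

Implied constants in this proof depend only on $F$, $Q$ and $P_0$.

**Sufficiency.** Choose coordinates in which $F=\operatorname{diag}(F_o,F_s,F_u)$. Here $F_o$ is orthogonal, and $F_s$ and $F_u^{-1}$ have spectral radius below one. The energy without measurements is comparable to $\sum_{t=0}^T|w_t|^2$, where $w_0=x_0$.

Introduce a state $z_t=(a_t,b_t,f_t,c)$, with $c$ constant in time, and put
$$x_t=\Psi_tz_t=(F_o^ta_t,\ b_t,\ f_t+F_u^tc),$$
$$\tilde{\mathcal E}(z)=|z_0|^2+\sum_{t=1}^T\big(|z_t-z_{t-1}|^2+|b_t|^2+|f_t|^2\big).$$
Substitution gives $\sum_t|w_t|^2=O(\tilde{\mathcal E}(z))$. Conversely, given $x$, let $a_t=F_o^{-t}x_t^o$ and
$$b_t=\sum_{i\le t}F_s^{t-i}w_i^s,\qquad c=\sum_{i\le T}F_u^{-i}w_i^u,\qquad f_t=-\sum_{t<i\le T}F_u^{t-i}w_i^u.$$
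Then $x_t=\Psi_tz_t$. Young's convolution inequality gives $\tilde{\mathcal E}(z)=O(\sum_t|w_t|^2)$, uniformly in $T$.

The form $\tilde{\mathcal E}$ is the energy of a system of type (7), of rank $d$ and dimension at most $2d$, with measurements of $(b_t,f_t)$ that are never missed. Add the measurements $H_j\Psi_{t_j}$, with the original $R_j$ and $q_j$, and call the resulting covariances $\tilde P(S)$. By (6), $P(S)$ and $\Psi_T\tilde P(S)\Psi_T'$ bound each other up to constants, for all $S$ and $T$. Now apply Corollary III.1 to the new system, with the metric $\tilde P\mapsto\mathcal M(\Psi_T\tilde P\Psi_T')$.

**Necessity.** Suppose that $|\lambda|=1$ and that nonzero complex vectors satisfy $Fv_1=\lambda v_1$ and $Fv_2=\lambda(v_2+v_1)$. Let $V_1$ be the real span of the real and imaginary parts of $v_1$, and let $V_2$ be the corresponding span for $v_1,v_2$. Take $T=kn$, and use three kinds of measurement:

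- at every step, the projection onto $V_2^\perp$, with unit variance and $q_j=0$;
- at every step, the projection onto $V_1^\perp$, with unit variance and $q_j=1/k$;
- at time $T$, the whole state, with covariance $T^2I$ and $q_j=0$.

Every admissible law has $\bar\lambda(P_T)\le T^2$ almost surely. If all measurements are received, the energy controls the sum of the squared components in $V_1^\perp$. The space $V_1$ is invariant, and the powers of $F$ are bounded on it. Summing the recursion for the component in $V_1$ and using Cauchy–Schwarz gives $|x_T|^2=O(T\,\mathcal E(x))$. Therefore
$$J^{\rm cc}\le O(T)+T^2/k.$$

Now split the horizon into $k$ intervals of length $n$. Choose one interval $(t_0,t_0+n]$ uniformly, and miss all measurements of the second kind in it. This law is admissible. Put
$$g_t=\max\{0,\min(t-t_0,\,t_0+n-t)\},\qquad\zeta_t=\lambda^t\Big(g_tv_2+\sum_{i<t}g_i\,v_1\Big).$$
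Then $\zeta_0=0$ and $\zeta_t-F\zeta_{t-1}=\lambda^t(g_t-g_{t-1})v_2$. The real and imaginary parts of $\zeta$ always lie in $V_2$, and they lie in $V_1$ outside the chosen interval. One of them, say $x$, has $|x_T|$ at least a constant multiple of $n^2$. Its energy is $O(n)+|x_T|^2/T^2$.

By (6), $\bar\lambda(P_T)\ge T^2/2$ when $k$ is fixed and $n$ is large. Hence $\liminf_{n\to\infty}J^{\rm wc}/J^{\rm cc}\ge k/2$, and $k$ is arbitrary. ∎

### G. Proof of Theorem IV.1

Corresponding matrices in the same cell differ by at most $1/(2KN)$ in norm. By (5), each is at most $1+1/(2N)$ times the other.

For a fixed set of trusted measurements, the covariance map $\mathcal R$ of an edge is monotone and satisfies $\mathcal R(cP)\preceq c\mathcal R(P)$ for $c\ge1$. Both properties follow from (3). By induction on $k$, every path of length $k$ has a stored counterpart with the same end node and length, whose label is at most $(1+1/(2N))^k<2$ times its own. The returned score is therefore at most twice the minimum.

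Each matrix entry takes $O(dK^2N)$ rounded values. This gives the stated numbers of updates.

For (i), monotonicity of the integrand in (4) gives $J^{\rm cc}\le\hat J$. It also gives
$$2^{-i}\mathcal M(P^{[2^{-i}]})\le2\int_{2^{-i-1}}^{2^{-i}}\mathcal M(P^{[\alpha]})\,d\alpha.$$
The last term of $\hat J$ is at most $J^{\rm cc}$. Indeed, if $2^{-\ell}<q_{\min}$, it equals the integral over $[0,2^{-\ell}]$. If $2^{-\ell}<K^{-2}$, it is at most $K^{-1}\mathcal M(I)\le J^{\rm cc}$. Thus $\hat J\le3J^{\rm cc}$, and Corollary III.1 yields
$$J^{\rm wc}(\text{output})\le C_*\hat J(\text{output})\le2C_*\min\hat J\le6C_*\min J^{\rm wc}.$$

For (ii), consider the path in the hypothesis. The step function $a\mapsto P^{[a]}$ is nonincreasing and right-continuous. Under the common-cause law, the event $\mathcal M(P_T)\ge\mathcal M(P^{[\alpha]})$ therefore has probability strictly greater than $\alpha$. It follows that this path has $\mathcal M(P^{[\alpha]})\le v$. The output then has $\mathcal M(P^{[\alpha]})\le2v$, and Theorem III.1(i) completes the proof. ∎
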